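# On the Complexity of Loading Three-Node Networks with Continuous Activations: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of *loading* binary examples onto a network with two saturated-linear hidden nodes and a threshold output node. DasGupta, Siegelmann and Sontag proved that this problem is NP-complete. We give a short, elementary proof of their theorem. The input space of any such network divides into at most five parallel slabs, and on each slab the network acts as a perceptron. Five stacked copies of an unsolvable set splitting instance would require six slabs. The argument needs no classification of decision regions and no gadgets to control their shape, and it allows thresholds at the hidden nodes. A variation shows that loading is also NP-hard for the standard sigmoid.

## 1 Introduction

To train a neural network of fixed architecture, one looks for weights that reproduce a given list of examples. Deciding whether such weights exist is Judd's *loading problem* [10]. Blum and Rivest [2] showed that it is NP-complete already for three threshold nodes, and asked what happens for continuous activations. DasGupta, Siegelmann and Sontag [5] proved NP-completeness when the two hidden nodes use the saturated linear function

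$$\pi(z)=\min\{1,\max\{0,z\}\}.$$

Their proof first sorts the decision regions of the network into four types, with subtypes. Two gadgets, verified by a long case analysis, exclude the unwanted types. The remaining type may involve three halfspaces, so it splits a set into three parts where two are wanted. A further argument about 2-SAT implication graphs removes the third part.

Our proof has none of these steps. We color the input coordinates by the signs of their weights at *one* hidden node. If the set splitting instance is unsolvable, some triple is monochromatic, and turning on its coordinates moves the input of that node steadily in one direction. The labels force this movement to cross one of four breakpoints. We stack five copies of the instance so that each copy must cross a new one.

The rest of the paper proceeds as follows:

- Section 2 defines the model and reviews earlier work.
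- Section 3 contains the whole proof of the theorem of [5], and its consequence for learning.
- Section 4, which is not needed for that theorem, adapts the proof to the standard sigmoid.
- Section 5 lists open problems.

### 1.1 Two facts from complexity theory

An instance of *set splitting* consists of a set $S=\{1,\dots,s\}$ and a collection $C$ of three-element subsets, called *triples*. A *splitting* is a red/blue coloring of $S$ with no monochromatic triple. Our proofs rely on only two outside results:

- Deciding whether a splitting exists is NP-complete ([12]; see also [6]).
- The solvability of a finite system of linear inequalities with rational coefficients can be decided in polynomial time [11].

### 1.2 Probabilistic learnability

As in [5], a learner receives positive and negative examples of a target network, drawn from two arbitrary distributions. The architecture is *learnable* if some learner, with probability at least $1-\delta$, returns a network of that architecture whose error is below $\epsilon$ under each distribution. Its running time must be polynomial in the input dimension, the size of the target, $1/\epsilon$ and $1/\delta$.

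## 2 Preliminaries and previous works

### 2.1 The 2 $\phi$-node architecture and the loading problem

On input $x\in\mathbb R^n$, the two hidden nodes receive

$$u(x)=a\cdot x-a_0,\qquad v(x)=b\cdot x-b_0 .$$

With activation function $\phi$, the network outputs 1 if

$$\alpha\,\phi(u(x))+\beta\,\phi(v(x))>\gamma, \tag{1}$$

and 0 otherwise. All weights are arbitrary real numbers. The network *loads* a set $M\subseteq\{0,1\}^n$ of labeled examples if it outputs 1 on the positive ones and 0 on the negative ones. The loading problem asks whether some choice of weights loads $M$.

Section 2.2 of [5] takes $a_0=b_0=0$, while Section 2.1 there permits hidden thresholds. We treat both versions. The definition in [5] also requires $|M|=O(n)$. Any instance can be put in this form by appending $|M|$ coordinates that vanish on all examples, so we may ignore this requirement.

### 2.2 Previous works

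The closest works are [2] and [5]. DasGupta and Hammer [4] strengthened the theorem of [5] to hardness of approximation. Boob, Dey and Lan [3] treated the three-node ReLU network, again using a gadget that constrains the shape of the solution.

Ghoshal and Saket [7] proved that it is NP-hard to distinguish samples that fit a 2-term DNF from samples that fit no function of a constant number of halfspaces. This much stronger result implies the hardness part of Theorem 3.1. It rests on Smooth Label Cover, and hence on the PCP theorem. We do not use it.

For the standard sigmoid, Šíma [16] proved hardness under a restriction on the output node, and Hammer [8] proved it with a prescribed separation and bounded output weights. Jones [9] treated interpolation with a linear output node. We know of no earlier proof for the unrestricted classification problem of Section 4.

Several of our ingredients are borrowed. The set $B$ of Section 3.2, the weights that load it, and the five-point obstruction to a perceptron come from Blum and Rivest [2]. Products of copies of a coloring instance appear in the hardness proofs of Alekhnovich et al. [1]. Geometrically growing weights are the usual way to write a decision list as a perceptron. Fixing the linear piece used at each node and rescaling to obtain a linear program is also standard (see Maass [14]). Our contribution is to stack the copies and count slabs.

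## 3 The Loading Problem for the 2 $\pi$-node Architecture

This section proves the following two results of [5].

**Theorem 3.1** *With binary inputs, loading the 2 $\pi$-node architecture is NP-complete. This holds both with and without hidden thresholds.*

**Corollary 3.1** *If $RP\ne NP$, the 2 $\pi$-node architecture with binary inputs is not learnable.*

The proof has three steps:

1. Dividing the input space into five slabs [subsection 3.1].
2. Reducing set splitting to loading [subsection 3.2].
3. Checking membership in NP [subsection 3.3].

The corollary follows in subsection 3.4.

### 3.1 A Geometric View: Five Slabs

Given a network, a *slab* is a set $\{x: u(x)\in I\}$, where $I$ is an interval.

**Lemma 3.1** *For any 2 $\pi$-node network, $\mathbb R^n$ can be partitioned into at most five slabs, each with an affine function $L$ such that, on that slab, the output is 1 exactly when $L(x)>0$.*

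**Proof.** Put $\tau(u)=\gamma-\alpha\pi(u)$, so that (1) reads $\beta\pi(v)>\tau(u)$. The left side is $\beta v$ clipped to the interval $[m,m']$, where $m=\min\{0,\beta\}$ and $m'=\max\{0,\beta\}$. Hence (1) is

- true where $\tau(u)<m$;
- equivalent to $\beta v>\tau(u)$ where $m\le\tau(u)<m'$;
- false where $\tau(u)\ge m'$.

Since $\tau$ is monotone, these conditions cut the $u$-axis into at most three intervals. Two further cuts, at $0$ and $1$, leave at most five intervals, and $\tau$ is affine on each. Take $L=1$, $L=\beta v-\tau(u)$ or $L=-1$, respectively. □

### 3.2 The Reduction from Set Splitting

Given $(S,C)$, let $B\subseteq\{0,1\}^s$ consist of

- the origin, labeled positive;
- the unit vectors $e_i$, labeled negative;
- the vectors $e_i+e_j+e_k$ for $\{i,j,k\}\in C$, labeled positive.

Our instance is the following.

> The examples are the points $x=(x^1,\dots,x^5)$ of $M=B^5\subseteq\{0,1\}^{5s}$. The origin is positive. Every other example takes the label of its **last nonzero block**.

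There are $(1+|S|+|C|)^5$ examples, so $M$ can be constructed in polynomial time.

**Lemma 3.2** *If $(S,C)$ has a splitting, then a 2 $\pi$-node network without hidden thresholds loads $M$.*

**Proof.** Let $f$ be the linear form on $\mathbb R^s$ with coefficient $1$ at red elements and $-3$ at blue ones. Define $g$ in the same way with the colors exchanged. At a unit vector, the two forms take the values $1$ and $-3$ in some order. At the vector of a triple, they take the values $-1$ and $-5$. Put

$$u(x)=\sum_{t=1}^5 10^t f(x^t),\qquad v(x)=\sum_{t=1}^5 10^t g(x^t).$$

If $x^t$ is the last nonzero block, the earlier blocks contribute less than $10^t$ in absolute value to each sum. So the integers $u(x)$ and $v(x)$ have the signs of $f(x^t)$ and $g(x^t)$. Thus $u,v\le0$ on positive examples, and $\max\{u,v\}\ge1$ on negative ones. The inequality $-\pi(u)-\pi(v)>-1$ therefore holds exactly on the positive examples. □

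**Lemma 3.3** *If $(S,C)$ has no splitting, then no 2 $\pi$-node network loads $M$, even with hidden thresholds.*

**Proof.** Suppose a network loads $M$, and take its slabs from Lemma 3.1. Let $P_t$ be the set of positive examples that vanish after block $t$, so that $\{0\}=P_0\subseteq P_1\subseteq\dots\subseteq P_5$. We show that for each $t\ge1$, the set $P_t$ meets a slab that $P_{t-1}$ misses. Then $P_5$ meets six slabs, a contradiction.

Write $e_i$ for the unit vectors of block $t$, and $a_i$ for their weights in $u$. Color $i$ red if $a_i\ge0$, and blue otherwise. Since there is no splitting, some triple $\{i,j,k\}$ is monochromatic. Choose $p\in P_{t-1}$ with $u(p)$ largest if this triple is red, and smallest if it is blue. Then

$$q=p+e_i+e_j+e_k$$

belongs to $P_t$. The points $p+e_i$, $p+e_j$, $p+e_k$ are negative examples, and their $u$-values lie between $u(p)$ and $u(q)$.

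By the choice of $p$, the value $u(p)$ lies between $u(p')$ and $u(q)$ for every $p'\in P_{t-1}$. So if the slab of $q$ met $P_{t-1}$, it would contain $p$, and hence all five points. Its affine function would satisfy

$$0<L(q)+2L(p)=L(p+e_i)+L(p+e_j)+L(p+e_k)\le0,$$

which is impossible. Thus $P_{t-1}$ misses the slab of $q$. □

### 3.3 Loading Is NP-complete

**Proof of Theorem 3.1.** Lemmas 3.2 and 3.3 give NP-hardness for both versions. It remains to prove membership in NP.

We may assume $\alpha,\beta\ne0$, since an unused hidden node can be given output weight 1 and input identically zero. Put $U=|\alpha|u$ and $V=|\beta|v$. Then $|\alpha|\pi(u)$ equals $0$, $U$ or $|\alpha|$ according as

$$U\le0,\qquad 0\le U\le|\alpha|,\qquad\text{or}\qquad U\ge|\alpha|,$$

and likewise for $V$.

Guess the signs of $\alpha$ and $\beta$ and, for each example, the ranges containing $U$ and $V$. Take as unknowns $|\alpha|$, $|\beta|$, $\gamma$ and the coefficients of $U$ and $V$. The guessed ranges, the required outputs and the conditions $|\alpha|,|\beta|>0$ are then homogeneous linear inequalities with coefficients in $\{0,\pm1\}$. By scaling, each strict inequality "$>0$" may be replaced by "$\ge1$". Solvability can now be tested in polynomial time. Every loading network solves the system for some guess, and every solution gives a loading network through $u=U/|\alpha|$ and $v=V/|\beta|$. □

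**Remark 3.1** *The proof also gives hardness for small weights. In Lemma 3.2 we have $\alpha=\beta=\gamma=-1$, and each hidden weight is an even integer of absolute value at most $R=3\cdot10^5$. Such an integer is a sum of $R$ terms $\pm1$. Repeating every input coordinate $R$ times does not affect loadability over the reals, and it makes the weights $\pm1$ sufficient. So hardness persists when the weights are confined to any set containing $-1$ and $1$, including the set $\{-2,-1,1\}$ of [5, Remark 3.1].*

### 3.4 The Consequence for Learning

**Proof of Corollary 3.1.** We use the standard argument of Pitt and Valiant [15]. Given $(S,C)$, run a supposed learner on the uniform distributions over the positive and the negative examples of $M$, with $\epsilon=1/|M|$ and $\delta=1/2$. Stop it at its time bound for targets of the size built in Lemma 3.2. Accept if it has returned a network that loads $M$.

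A single misclassified example causes error at least $\epsilon$. So if a splitting exists, we accept with probability at least $1/2$. Otherwise we never accept, by Lemma 3.3. Hence set splitting is in $RP$, and $RP=NP$. □

## 4 Another Activation Which Is Hard to Load

We now turn to the standard sigmoid $\sigma(z)=1/(1+e^{-z})$. NP-completeness was conjectured for this case in [5]. We prove the hardness part.

**Theorem 4.1** *With binary inputs, loading the 2 $\sigma$-node architecture is NP-hard. This holds both with and without hidden thresholds.*

We first need a substitute for Lemma 3.1. It uses the curvature of the decision boundary, which also plays a role in [8, 4].

**Lemma 4.1** *For any 2 $\sigma$-node network, $\mathbb R^n$ can be partitioned into at most four slabs, on each of which the output is 1 exactly when*

$$F(x)=L(x)+\psi(u(x))>0.$$

*Here $L$ and $\psi$ depend on the slab, $L$ is affine, and $\psi$ is either convex or concave on the interval defining the slab.*

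**Proof.** We can arrange $\beta=1$ without changing $u$ or the outputs. If $\beta=0$, take $v\equiv0$ and adjust $\gamma$. Otherwise rescale, first using $\sigma(v)=1-\sigma(-v)$ if $\beta<0$.

Now (1) reads $\sigma(v)>\tau(u)$, where $\tau(u)=\gamma-\alpha\sigma(u)$ is monotone. On the two intervals where $\tau\le0$ and where $\tau\ge1$, the output is constant, and we take $F=\pm1$.

On the remaining interval, (1) is equivalent to $v+\psi(u)>0$, where $\psi=\log\frac{1-\tau}{\tau}$. With $z=e^u$, we have $\psi=\log(c_1+c_2z)-\log(c_3+c_4z)$ for some constants $c_1,\dots,c_4$. Therefore

$$\psi''(u)=\frac{c_1c_2z}{(c_1+c_2z)^2}-\frac{c_3c_4z}{(c_3+c_4z)^2}
=\frac{z\,(c_1c_4-c_2c_3)(c_2c_4z^2-c_1c_3)}{(c_1+c_2z)^2(c_3+c_4z)^2}.$$

This changes sign at most once, so one more cut suffices. □

**Proof of Theorem 4.1.** We allow hidden thresholds. The other version follows by appending a coordinate equal to 1 on all examples.

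Given $(S,C)$, assign to each element 31 coordinates, called its *copies*. For a triple $i<j<k$, a binary vector has *type* $(n_1,n_2,n_3)$ if its ones occupy $n_1$ copies of $i$, $n_2$ copies of $j$, $n_3$ copies of $k$, and nothing else. Let $B'$ contain the origin, labeled positive, and for every triple all vectors of the following types:

- positive: $(1,1,1)$ and $(16,16,16)$;
- negative: $(1,0,0)$, $(0,1,0)$, $(0,0,1)$, $(1,4,0)$ and $(1,4,16)$.

The number of ones determines the label, so the labels do not conflict. Each triple contributes a constant number of vectors. Let $M'=(B')^4$, labeled by the last nonzero block as before. We show that $(S,C)$ has a splitting if and only if $M'$ can be loaded.

($\Rightarrow$) Give each copy the color of its element, and define $f$ and $g$ as in Lemma 3.2. On $B'$, both forms have absolute value at most $144$. On nonzero positive vectors, both are at most $-1$. On a negative vector, the form that gives coefficient 1 to the most used element is at least 1, because $4-3\cdot1=16-3\cdot5=1$.

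Put $U=\sum_t1000^tf(x^t)$ and $V=\sum_t1000^tg(x^t)$. Then $U,V\le0$ on positive examples, and $\max\{U,V\}\ge1$ on negative ones. Since $2\sigma(-2)<\frac12<\sigma(2)$, the network

$$-\sigma(4U-2)-\sigma(4V-2)>-\tfrac12$$

loads $M'$.

($\Leftarrow$) Suppose that a network loads $M'$ but no splitting exists. Define $P_0\subseteq\dots\subseteq P_4$ as in Lemma 3.3. It suffices to show that each $P_t$ with $t\ge 1$ meets a slab of Lemma 4.1 that $P_{t-1}$ misses.

Color the coordinates of block $t$ by the signs of their weights in $u$, as before. Give each element the majority color of its 31 copies. Some triple $i<j<k$ is monochromatic, so we can choose 16 copies of each of its elements with all 48 of one color.

Choose $p\in P_{t-1}$ with $u(p)$ largest if this color is red, and smallest if it is blue. For a set $T$ of chosen coordinates, let $p_T$ be $p$ with those coordinates turned on. Let $q\in P_t$ be the point with all 48 turned on.

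Suppose that the slab of $q$ meets $P_{t-1}$. As before, it then contains $p$ and every $p_T$. Let $F$ be its function from Lemma 4.1, and put $G(T)=F(p_T)$.

For a chosen coordinate $w\notin T$, call $G(T\cup\{w\})-G(T)$ the *increment of $w$ at $T$*. Up to a term independent of $T$, it equals

$$\psi(u(p_T)+a_w)-\psi(u(p_T)).$$

The 48 weights are all nonnegative or all negative. So as $T$ grows, this increment can only decrease if $\psi$ is concave, and can only increase if $\psi$ is convex.

**Case 1.** $\psi$ is concave. For any chosen copies $\xi,\eta,\zeta$ of $i,j,k$, decreasing increments give

$$0<G(\{\xi,\eta,\zeta\})+2G(\emptyset)\le G(\{\xi\})+G(\{\eta\})+G(\{\zeta\})\le0,$$

a contradiction.

**Case 2.** $\psi$ is convex. Take sets $\{\xi\}=T_1\subset T_2\subset T_3$ of chosen coordinates, of types $(1,0,0)$, $(1,4,0)$ and $(1,4,16)$. Pass from $T_1$ to $T_2$ one coordinate at a time. One of the four steps, say the one adding $\eta$, has increment at most $\frac14(G(T_2)-G(T_1))$. The increment of $\eta$ at $T_1$ is no larger.

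In the same way, some $\zeta\in T_3\setminus T_2$ has increment at most $\frac1{16}(G(T_3)-G(T_2))$ at $T_2$, and hence also at $\{\xi,\eta\}\subseteq T_2$. Adding these bounds gives

$$0<G(\{\xi,\eta,\zeta\})\le\tfrac34G(T_1)+\tfrac3{16}G(T_2)+\tfrac1{16}G(T_3)\le0,$$

again a contradiction.

Thus $P_4$ meets five slabs, contrary to Lemma 4.1. □

**Remark 4.1** *The comparison with a chain of sets in Case 2 is the idea behind Lovász's convex extension of a submodular function [13].*

## 5 Conclusion and Open Problems

The hardness of loading the 2 $\pi$-node architecture follows from counting parallel slabs, and the same count applies to the standard sigmoid. The cost of the shorter proof is a larger instance: the number of examples is a polynomial of degree five, where that of [5] is linear. We leave two questions:

- Is loading the 2 $\sigma$-node architecture with binary inputs in NP? The linear program of subsection 3.3 is not available for this activation.
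- Can the count be extended to three or more hidden nodes? Our two slab lemmas use the fact that only one hidden node remains once $u$ is fixed.
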